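# A General Kernel Functional Estimator under Arbitrary Noninformative Interval Censoring

Claude

*Autonomous unpublished manuscript*

## – Strong Consistency and a Fifth-Root Law –

**Abstract**

Independent, identically distributed lifetimes are recorded exactly or as intervals, by an unknown mechanism that coarsens at random. We show that the nonparametric maximum likelihood estimator of the distribution function has error $O((\log n/n)^{1/5})$ at all times that are inspected with probability bounded away from zero, uniformly over all distributions and all such mechanisms. Suppose further that, on some interval, the probability of exact observation is bounded away from zero and the density is continuous and bounded away from zero and infinity. Then kernel estimates of the density and the hazard rate, with fixed or nearest neighbor bandwidth of suitable size, are strongly uniformly consistent on compact subintervals, whatever happens elsewhere. Censoring adds only the term $(\log n/n)^{1/5}$ to the order of their error. No estimator improves the exponent $1/5$ uniformly over the model, even if the density is known to be constant on that interval. For densities that are Hölder of order $\beta\le1$ there, the minimax exponent is $\min\{\beta/(2\beta+1),1/5\}$.

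*AMS subject classifications.* 62N01, 62G07, 62G20

*Keywords.* Functional estimation, Density, Hazard rate, Interval censoring, Coarsening at random, Uniform consistency, Minimax rate.

## 1 Introduction

A kernel estimate of a density or a hazard rate is accurate if the cumulative estimate being smoothed has accurate increments. Stute (1982) proved such local convergence for the empirical distribution function, and Schäfer (1986) proved it under right-censoring. Weißbach (2004) took it as the hypothesis of a unified theorem, intended to cover all combinations of target function, bandwidth and censoring. His assumptions concern only an interval $[A,B]$, and for Lipschitz targets they yield the rate $(\log n/n)^{1/3}$. The hypothesis still has to be verified for each censoring design. We ask how much of it holds for all noninformative designs that report an interval, if exact observations are guaranteed only between $A$ and $B$.

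The natural cumulative estimate is the nonparametric maximum likelihood estimator (NPMLE) of Turnbull (1976), whose theory has been developed design by design. With one inspection per subject it converges at the cube-root rate (Groeneboom and Wellner (1992)). With two, smooth functionals are estimated at rate $n^{-1/2}$ under regularity conditions (Geskus and Groeneboom (1999)). Schick and Yu (2000) proved consistency for a random number of inspections. For designs with exact observations, Gu and Zhang (1993) and Huang (1999) obtained Gaussian limits, and Yu et al. (2000) and Jammalamadaka and Mangalam (2003) gave conditions for consistency. The common framework is coarsening at random (Heitjan and Rubin (1991), Gill et al. (1997)). For general coarsened data, an unknown mechanism can rule out uniformly consistent estimation altogether (Robins and Ritov (1997)). To our knowledge, no rate was known that holds for all interval mechanisms on the line.

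We show that such a rate exists and that its exponent is $1/5$. The NPMLE attains it with an absolute constant, without conditions on the smoothness, separation or number of the inspections. We deduce local convergence and the strong consistency of the general kernel estimator under purely local assumptions. A lower bound shows that the exponent is optimal among all estimators. Hence censoring outside $[A,B]$ can make the rate $(\log n/n)^{1/3}$ unattainable inside it, in the minimax sense, even if 99 percent of the lifetimes in $[A,B]$ are observed exactly.

## 2 Model and notation

Let $X_1,\dots,X_n$ be i.i.d. with an arbitrary distribution $F$ on $\mathbb R$. We use the same letter for a measure and its distribution function. The data consist only of i.i.d. intervals $I_i\ni X_i$, which may be open, closed, half-open, unbounded or single points.

A *mechanism* is a measure $Q$ on the nondegenerate intervals such that
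$$\pi(x):=1-Q\{I:x\in I\}\ge0\qquad\text{for all }x\in\mathbb R.$$
The conditional law of the observation given $X=x$ is defined by
$$E_Qg(x):=\pi(x)\,g(\{x\})+\int_{\{I\ni x\}}g(I)\,Q(dI).\tag{1}$$
This is coarsening at random: the weight of an interval does not depend on which of its points is the lifetime. The probability of exact observation is $\pi(x)$. Three examples are the following.

- For right-censoring at an independent time $C$, $Q$ is the law of $(C,\infty)$.
- For middle-censoring, $Q$ is the law of an independent interval during which the subject is out of sight.
- More generally, let an inspection scheme independent of $X$ partition the line into intervals and points, and report the part containing $X$. Then $Q$ is the intensity measure of the nondegenerate parts. This covers double censoring, grouping, and interval censoring with any number of visits.

The law of an observation is $P=P_{F,Q}$, where $P_{F,Q}\,g:=\int E_Qg\,dF$. Both $F$ and $Q$ are unknown. An NPMLE $F_n$ is any probability measure maximizing $\prod_iF_n(I_i)$. Our statements hold for all maximizers simultaneously. The cumulative hazard rate is estimated by $\Lambda_n(dt):=F_n(dt)/F_n([t,\infty))$.

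Following Weißbach (2004), a smoothing process $\tilde\Psi_n$ and a number $p_n>0$ define the generalized bandwidth and the kernel estimator
$$R_n(t):=\inf\{r>0:\tilde\Psi_n((t-r/2,t+r/2])\ge p_n\},$$
$$\psi_n(x):=\int\frac1{R_n(t)}K\Big(\frac{x-t}{R_n(t)}\Big)\,d\Psi_n(t).\tag{2}$$
The integrand is zero if $R_n(t)\in\{0,\infty\}$. We take $\Psi_n=F_n$ if the target $\psi$ is the density $f$, and $\Psi_n=\Lambda_n$ if it is the hazard rate $f/(1-F)$. The smoothing process may be Lebesgue measure (fixed bandwidth), $F_n$ (nearest neighbor bandwidth) or $\Lambda_n$. The kernel $K$ is Lipschitz on $\mathbb R$, vanishes outside $(-1/2,1/2)$ and integrates to one.

For a function $b$ on $\mathbb R$, let $V(b)$ be its total variation plus $|b(-\infty)|+|b(\infty)|$. Throughout, $n\ge2$ and
$$\kappa_n:=\frac{\log n}{n},\qquad \varepsilon_n:=\kappa_n^{1/5}.$$

## 3 Strong consistency and the optimal exponent

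The first result needs no assumption beyond (1). Put
$$\rho(x):=1-Q\{I:x\in I,\ \sup I>x\}\ \ge\ \pi(x).$$
In an inspection scheme, $\rho(x)$ is the probability that the partition separates $(-\infty,x]$ from $(x,\infty)$.

**Theorem 3.1** *There is an absolute constant $C$ with the following property. For every $F$, $Q$ and $n$ there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which*
$$\sup_x\sqrt{\rho(x)}\,|F_n(x)-F(x)|\le C\varepsilon_n\tag{3}$$
*and, for all bounded measurable $g$,*
$$\Big|\int E_Qg\,d(F_n-F)\Big|\le C\varepsilon_n\big(\sup|g|+V(E_Qg)\big).\tag{4}$$

Thus (4) covers every functional $\int b\,dF$, with $b$ of bounded variation, that has a bounded unbiased estimator $g(I)$ when $Q$ is known.

For the next two theorems fix $A<A'<B'<B$ and $\delta>0$, and assume
$$\pi(x)\ge\delta\qquad\text{for }x\in U:=(A,B).\tag{5}$$
Nothing further is assumed outside $U$.

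**Theorem 3.2** *Assume (5), and let $F$ give mass at least $\tau>0$ to each of $(A,A')$ and $(B',B)$. Then on $\Omega_n$, for all intervals $J\subset[A',B']$,*
$$|F_n(J)-F(J)|\le C\Big(\sqrt{\kappa_nF(J)}+\kappa_n+\varepsilon_nF(J)\Big),\tag{6}$$
*where $C$ depends only on $\delta$ and $\tau$.*

**Theorem 3.3** *Assume (5). Let $F$ have a density $f$ on $U$ with $1/M\le f\le M$ and modulus of continuity $\omega$. Put*
$$\zeta_n:=\sqrt{\frac{\log n}{np_n}}+p_n+\omega(p_n)+\Big(\frac{\log n}n\Big)^{1/5}.$$
*There are $c,C>0$, depending only on $\delta,M,K,A,A',B',B$, such that $\zeta_n\le c$ implies*
$$\sup_{x\in[A',B']}|\psi_n(x)-\psi(x)|\le C\zeta_n\qquad\text{on }\Omega_n.$$
*In particular, if $f$ is continuous on $U$, $p_n\to0$ and $np_n/\log n\to\infty$, the supremum tends to zero almost surely.*

The exponent in the last term of $\zeta_n$ cannot be improved by any method.

**Theorem 3.4** *Let $0<\delta<1$. Let $\mathcal C$ consist of the pairs $(F,Q)$ such that*

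- *$F$ is carried by $(0,1]$ and has there a density with values in $[1/2,2]$, which is constant on $(0,1/4]$;*
- *$Q$ arises from an inspection scheme independent of $X$, and $\pi\ge\delta$ on $(0,1/4]$.*

*Fix $x\in(0,1/4)$, and let $\vartheta(F)$ be the value at $x$ of the distribution function, the density or the hazard rate. Then for every $\gamma>0$*
$$\liminf_{n\to\infty}\ \inf_{\hat\vartheta_n}\ \sup_{(F,Q)\in\mathcal C}\Pr\big\{|\hat\vartheta_n-\vartheta(F)|\ge n^{-1/5-\gamma}\big\}\ge\frac12,$$
*where the infimum is over all estimators based on $I_1,\dots,I_n$.*

To prove Theorem 3.1 we solve the information equation on a grid of about $D$ quantiles, after adding an artificial fraction $\eta$ of exact observations. Both devices belong to the proof only. The error then has three parts,
$$\sqrt{D\log n/n},\qquad\sqrt\eta,\qquad 1/(\eta D),$$
which balance at $\varepsilon_n$. The third is the difficult one. It requires a variation bound for the solution that holds for every mechanism. We obtain it by viewing the censoring intervals as trajectories of colliding particles and using an interaction functional. The idea of such functionals is due to Glimm (1965) and Bony (1987), and Serre (2020) proves a related bound for hard spheres. The lower bound combines an explicit inspection scheme with moment-matched priors, a technique of Lepski et al. (1999). All proofs are in the Appendix.

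**Remark 1.** Take $U=(0,1/4)$ and $0<\beta\le1$. Consider all $(F,Q)$ that satisfy (5) with a given $\delta<1$ and have $1/2\le f\le2$ and $|f(x)-f(y)|\le|x-y|^\beta$ on $U$. With $p_n=\kappa_n^{1/(2\beta+1)}$, the density estimate (2) attains
$$(\log n/n)^{\min\{\beta/(2\beta+1),\,1/5\}}$$
uniformly over this class. For $\beta\le1/3$ this is optimal, because the sup-norm minimax rate is $(\log n/n)^{\beta/(2\beta+1)}$ already without censoring (Khas'minskii (1978)). For $\beta>1/3$ the exponent is optimal by Theorem 3.4.

**Remark 2.** The local convergence hypothesis of Weißbach (2004) asks for an error of order $\sqrt{\kappa_np_n}$ on intervals of mass at most $p_n$. By (6), this bound holds on $[A',B']$ under every mechanism satisfying (5) when $\kappa_n\le p_n\le\kappa_n^{3/5}$. If $p_n\ge n^{-3/5+\gamma}$, no estimator satisfies it uniformly over $\mathcal C$, since its difference quotients would contradict Theorem 3.4.

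**Remark 3.** The term $\varepsilon_nF(J)$ in (6) comes only from censoring intervals that leave $U$. If $\pi\ge\delta$ on the whole line, the proof in A.4 applies with $U=\mathbb R$ and gives (6) without this term.

**Remark 4.** Theorem 3.4 is a minimax statement. Its least favorable models depend on $n$ and have a growing number of inspections and a rough density outside $U$. Particular designs may allow faster rates. We determine the exponent, but not the factor $n^{o(1)}$ in the minimax rate.

## A Appendix

We write $\kappa,\varepsilon$ for $\kappa_n,\varepsilon_n$, and $P_n$ for the empirical law of $I_1,\dots,I_n$. The constant $C$ may change from line to line. It is absolute up to the end of A.3. We begin with two standard tools.

**Lemma A.1** *Let $\mu$ be a finite signed measure and $\nu$ a finite measure with $|\mu(J)|\le\nu(J)+\zeta$ for all intervals $J$. Then, for $b$ of bounded variation,*
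$$\Big|\int b\,d\mu\Big|\le\int|b|\,d\nu+\zeta V(b).$$

*Proof.* For a step function $b$ and $y>0$, the sets $\{b>y\}$ and $\{b<-y\}$ together consist of $N(y)$ intervals, with $\int_0^\infty N(y)\,dy=V(b)/2$. Apply the hypothesis to each interval and integrate in $y$. A general $b$ is a uniform limit of step functions with no larger $V$. ∎

The second tool uses the symmetrization of Vapnik and Chervonenkis (1974). Our classes have Borel parametrizations, so the events concerned are universally measurable.

**Lemma A.2** *Let $\Phi$ be a class of bounded functions of an interval. Suppose that its vectors of values at any $2n$ intervals lie in a union of at most $S$ linear spaces of dimension at most $d$. Then, with probability at least $1-n^{-2}/2$,*
$$|(P_n-P)\varphi|\le C\sqrt{\frac{d+\log(Sn)}n}\ \sqrt{(P+P_n)\varphi^2}\qquad\text{for all }\varphi\in\Phi.$$

*Proof.* Let $t\ge4/\sqrt n$, and suppose that some $\varphi$ satisfies $|(P_n-P)\varphi|>t\sqrt{(P+P_n)\varphi^2}$. Take an independent sample $I_1',\dots,I_n'$ with empirical law $P_n'$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ we have both $|(P_n'-P)\varphi|\le2\sqrt{P\varphi^2/n}$ and $P_n'\varphi^2\le4P\varphi^2$. In that case the vector $v_i=\varphi(I_i)-\varphi(I_i')$ satisfies $|\sum_i v_i|>t\sqrt n\,|v|/6$.

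By exchangeability we may multiply the $v_i$ by independent random signs. Condition on both samples, and cover the unit sphere of each of the $S$ spaces by a $1/2$-net of at most $5^d$ points. Hoeffding's inequality bounds the probability of the original event by $2S\,5^d\exp(-nt^2/288)$. Choose $t$ accordingly. ∎

### A.1 An interaction inequality

Fix masses $h_1,\dots,h_N>0$. A *strand* is a set $e=\{u+1,\dots,v\}$ of consecutive indices. It starts at *node* $u$ and ends at node $v$, and we write $e\sim j$ if $j\in\{u,v\}$. Let weights $q_e\ge0$ satisfy $\sum_{e\ni j}q_e=1$ for every index $j$. For $0<j<N$ the total weight starting at node $j$ then equals the total weight ending there. Call it $m_j$, and put $m_0=m_N=1$.

For $a,b\in\mathbb R^N$ define
$$h(e)=\sum_{j\in e}h_j,\qquad s_e=\frac{\sum_{j\in e}h_ja_j}{h(e)},\qquad(Ta)_j=\sum_{e\ni j}q_es_e,\qquad\langle a,b\rangle=\sum_jh_ja_jb_j.$$
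The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ also use the masses $h_j$. We have
$$\langle Ta,1\rangle=\langle a,1\rangle,\qquad\|Ta\|_1\le\|a\|_1,\qquad\langle a,Ta\rangle=\sum_eq_eh(e)s_e^2.\tag{7}$$
Extend vectors by $a_0=a_{N+1}=0$. For $0\le j\le N$ put
$$\Delta a_j=a_{j+1}-a_j,\qquad x_j=\sum_{i\le j}h_i,\qquad G_j=\sum_{i\le j}h_ia_i,$$
$$\lambda_j=\sum_{e\sim j}q_e\big(|s_e-a_j|+|s_e-a_{j+1}|\big),$$
and let $V(a)=\sum_j|\Delta a_j|$.

**Lemma A.3** *Suppose that $q_{\{j\}}\ge\eta>0$ for all $j$. Then $T$ is invertible, and $Ta=b$ implies*
$$\eta V(a)\le\sum_j\lambda_j\le 6V(b)/\eta.\tag{8}$$
*If $b$ is the indicator of $\{k+1,\dots,l\}$ and $p=x_l-x_k$, then also*
$$\|a\|_1\le\sum_j|x_j-x_k|\,|\Delta a_j|\le10p/\eta^3.\tag{9}$$

*Proof.* Invertibility follows from $\langle a,Ta\rangle\ge\eta\|a\|_2^2$.

Represent a strand $e$ from $u$ to $v$ by the linear function $y_e$ on $[x_u,x_v]$ that joins $(x_u,G_u)$ to $(x_v,G_v)$. Its slope is $s_e$. Attach horizontal half-lines of weight one at $(x_0,G_0)$ and $(x_N,G_N)$, to serve as the strands $\{0\}$ and $\{N+1\}$. This can only increase $\lambda_0$ and $\lambda_N$. At every node,
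$$\Delta b_j=\sum_{e\text{ starts at }j}q_es_e-\sum_{e\text{ ends at }j}q_es_e.\tag{10}$$
Between nodes define
$$\Gamma(x)=\frac12\sum_{e,e'}q_eq_{e'}|y_e(x)-y_{e'}(x)|,$$
summing over the strands defined at $x$. The strands ending at a node and those starting there have the same height and the same total weight, so $\Gamma$ extends continuously. It is piecewise linear, convex between nodes, and zero outside $[x_0,x_N]$.

Let $\gamma_j$ be the jump of $\Gamma'$ at $x_j$, and put
$$A_j=\sum_{e\text{ ends at }j}q_e|s_e-a_j|+\sum_{e\text{ starts at }j}q_e|s_e-a_{j+1}|.$$
There are three kinds of contributions to $\gamma_j$.

- Two strands that both end at $j$, or both start there, contribute $q_eq_{e'}|s_e-s_{e'}|$. The pairs involving $\{j\}$ or $\{j+1\}$ already give at least $\eta A_j$.
- Let $e'$ pass over the node at a height different from $G_j$. By (10), its pairs with the strands $e\sim j$ contribute $\pm q_{e'}\Delta b_j$ in total. If it passes at height $G_j$, these pairs contribute a nonnegative amount.
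- Two passing strands contribute a nonnegative amount, by convexity.

Hence $\gamma_j\ge\eta A_j-|\Delta b_j|$. Equation (10) also gives $m_j|\Delta a_j|\le A_j+|\Delta b_j|$. Since $\eta|\Delta a_j|\le\lambda_j\le2A_j+2m_j|\Delta a_j|$, we obtain
$$\eta^2|\Delta a_j|\le\eta\lambda_j\le4\gamma_j+6|\Delta b_j|.\tag{11}$$
The measure $d\Gamma'$ has total mass zero and is nonnegative between nodes. Therefore $\sum_j\gamma_j\le0$, and (8) follows.

For (9), the identity $\int|x-x_k|\,d\Gamma'(x)=2\Gamma(x_k)$ gives in the same way
$$\sum_j|x_j-x_k|\gamma_j\le2\Gamma(x_k)\le\max G-\min G.$$
Equation (10) has the form $\Delta b_j=\sum_ic_{ij}(G_i-G_j)$, where $c_{ij}\ge0$, with strict inequality for neighboring nodes. As $\Delta b_j\ge0$ for $j\ne l$, a maximum of $G$ at a node $j\ne l$ spreads to its neighbors. So $G$ is maximal at $l$, and likewise minimal at $k$. Moreover
$$\eta\|a\|_2^2\le\langle a,b\rangle=G_l-G_k\le\sqrt p\,\|a\|_2,$$
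whence $G_l-G_k\le p/\eta$. Multiply (11) by $|x_j-x_k|$ and sum. The right side is at most $4p/\eta+6p$, which proves the second inequality in (9). The first follows from $|a_j|\le\sum_{i<j}|\Delta a_i|$ for $j\le k$ and $|a_j|\le\sum_{i\ge j}|\Delta a_i|$ for $j>k$. ∎

### A.2 Reduction to a grid

Differentiating the likelihood towards a point mass gives
$$\frac1n\sum_i\frac{1_{I_i}(x)}{F_n(I_i)}\le1\qquad\text{for all }x.$$
The left side has $F_n$-integral one, so equality holds $F_n$-almost everywhere. Let $Q_n$ put weight $1/(nF_n(I_i))$ on each nondegenerate $I_i$. Then $Q_n$ is a mechanism and $P_n=P_{F_n,Q_n}$. This exact fit of the data is known from Gill et al. (1997).

We work at the midpoint of the two models. Put
$$H=\frac{F+F_n}2,\qquad\bar Q=\frac{Q+Q_n}2,\qquad w=F_n-F.$$
Then $|w|\le2H$ and $P+P_n\le4P_{H,\bar Q}$. Since $P_{F,Q}$ is affine in each argument,
$$(P_n-P)\varphi=\int E_{\bar Q}\varphi\,dw+\int(E_{Q_n}\varphi-E_Q\varphi)\,dH.\tag{12}$$

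For an integer $D\ge2$, let $H_D$ put mass $1/D$ at each of the quantiles $H^{-1}(i/D)$, $1\le i<D$. Then
$$|H(J)-H_D(J)|\le1/D\qquad\text{for all intervals }J.\tag{13}$$
Let $z_1<\dots<z_N$ be the atoms of $H_D$ and $h_j\ge1/D$ their masses. Gap $j$ is $(z_j,z_{j+1})$, with $z_0=-\infty$ and $z_{N+1}=\infty$.

The *trace* $\{j:z_j\in I\}$ of an interval $I$ is a strand or empty. Let $q_e$ be the $\bar Q$-measure of the intervals with trace $e$. For $e=\{j\}$, add the probability under $\bar Q$ of observing $z_j$ exactly. These weights satisfy $\sum_{e\ni j}q_e=1$ and define an operator $T$ as in A.1. The same construction for $Q$ or $Q_n$ gives weights at most $2q_e$.

For $a\in\mathbb R^N$ and $c=(c_0,\dots,c_N)$ with $c_0=c_N=0$, define
$$\varphi_{a,c}(I)=\begin{cases}s_e&\text{if }I\text{ has trace }e\ne\emptyset,\\ c_j&\text{if }I\text{ lies in gap }j,\end{cases}\qquad\quad W(a,c)=\sum_j\sum_{e\sim j}q_e|s_e-c_j|.$$

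**Lemma A.4** *For every function $b$ of bounded variation,*
$$\Big|\int b\,dw-(P_n-P)\varphi_{a,c}\Big|\le2\sum_jh_j|b(z_j)-(Ta)_j|+\frac{C\,(W(a,c)+V(b))}D.$$

*Proof.* Write $\varphi=\varphi_{a,c}$. On the closure of gap $j$, (1) expresses $E_{\bar Q}\varphi(x)-c_j$ as a weighted integral of the functions $(\varphi(I)-c_j)1_I(x)$. Observations inside the gap contribute zero. Those containing both $z_j$ and $z_{j+1}$ contribute a constant. Those containing just one of these points have a monotone indicator on the closed gap and a trace $e\sim j$. Therefore $V(E_{\bar Q}\varphi)\le W(a,c)$. The values at infinity are accounted for because $c_0=c_N=0$. For $Q$ and $Q_n$ the same argument gives the bound $2W(a,c)$.

By (7), both $E_Q\varphi$ and $E_{Q_n}\varphi$ have $H_D$-integral $\langle a,1\rangle$. Lemma A.1 and (13) therefore bound the last term of (12) by $CW(a,c)/D$. Finally,
$$\Big|\int(b-E_{\bar Q}\varphi)\,dw\Big|\le2\int|b-E_{\bar Q}\varphi|\,dH.$$
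Replace $H$ by $H_D$ in the same way, and use $E_{\bar Q}\varphi(z_j)=(Ta)_j$. ∎

We define $\Omega_n$ by two applications of Lemma A.2. First take $D=\lceil\varepsilon^{-3}\rceil$ and the class of all $\varphi_{a,c}$ built on any $D-1$ points of mass $1/D$, with repetitions allowed. These points have at most $(8n+1)^D$ arrangements relative to the endpoints of $2n$ intervals. For each arrangement the vectors of values lie in a space of dimension at most $2D$. This yields
$$|(P_n-P)\varphi_{a,c}|\le C\varepsilon\sqrt{(P+P_n)\varphi_{a,c}^2}.\tag{14}$$
Second take the indicators of the families
$$\mathcal R=\{I:\ I\subset J_0,\ I\cap J_1\ne\emptyset,\ I\cap J_2\ne\emptyset\},$$
where $J_0,J_1,J_2$ are intervals. Here $d=1$ and $S\le Cn^6$. Since $(P+P_n)(\mathcal R)\le2H(J_0)$, this yields
$$|(P_n-P)(\mathcal R)|\le C\sqrt{\kappa H(J_0)}.\tag{15}$$
Let $\Omega_n$ be the event that Lemma A.2 holds for both classes. The arguments in A.3 to A.5 are deterministic on $\Omega_n$, so test functions may depend on the data.

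### A.3 Convergence of linear functionals

Take $D=\lceil\varepsilon^{-3}\rceil$ and write $\mathcal E(a)=\langle a,Ta\rangle$. Inside a scalar product, a function stands for its values on the grid.

**Lemma A.5** *If $\langle a,b\rangle\le M_b\sqrt{\mathcal E(a)}$ for all $a$, then $|\int b\,dw|\le C\varepsilon(M_b+V(b))$.*

*Proof.* Put $\eta=\varepsilon^2/2$ and solve
$$(1-\eta)Ta+\eta a=b$$
on the grid. The operator on the left is of the form in Lemma A.3, with weights at least $q_e/2$. Let $\lambda_j$ refer to it. Taking the scalar product with $a$ gives
$$\mathcal E(a)\le4M_b^2,\qquad\eta\|a\|_2^2\le2M_b^2.$$
Consequently $\|b-Ta\|_1=\eta\|a-Ta\|_1\le2\eta\|a\|_2\le2\varepsilon M_b$.

For $0<j<N$, let $c_j$ be the $q$-weighted mean of $s_e$ over the strands starting at $j$, or zero if $m_j=0$. Then
$$\sum_{e\sim j}q_e|s_e-c_j|\le3\sum_{e\sim j}q_e|s_e-a_{j+1}|\le6\lambda_j.$$
At the two end nodes the left side is at most $2\lambda_j$. By (8),
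$$W(a,c)/D\le CV(b)/(\eta D)\le C\varepsilon V(b).$$

It remains to bound the second moment of $\varphi=\varphi_{a,c}$. Put $\mathcal E_j=\sum_{e\ni j}q_es_e^2=E_{\bar Q}\varphi^2(z_j)$, and $\mathcal E_0=\mathcal E_{N+1}=0$. For $x$ in gap $j$, the conditional probability under $\bar Q$ of an observation inside the gap is at most $m_j$. Jensen's inequality gives $m_jc_j^2\le\mathcal E_{j+1}$. Thus $E_{\bar Q}\varphi^2(x)\le\mathcal E_j+2\mathcal E_{j+1}$. By (13), every gap has $H$-mass at most $1/D$, and $H(\{z_j\})\le2h_j$. Hence
$$(P+P_n)\varphi^2\le4P_{H,\bar Q}\,\varphi^2\le20\,\mathcal E(a)\le80M_b^2.$$
Combine (14) with Lemma A.4. ∎

*Proof of Theorem 3.1.* Let $b=E_{\bar Q}g$. Then $b(z_j)=\sum_{e\ni j}q_eg_e$ for numbers $|g_e|\le\sup|g|$. Since $\sum_eq_eh(e)\le1$,
$$\langle a,b\rangle=\sum_eq_eh(e)s_eg_e\le\sup|g|\,\sqrt{\mathcal E(a)}.$$
Lemma A.5 proves (4) with $\bar Q$ in place of $Q$. The weights and exact observation probabilities of $Q$ are at most twice those of $\bar Q$. So $E_Qg=E_{\bar Q}\tilde g$ for some $\tilde g$ with $|\tilde g|\le2|g|$, and (4) follows.

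For (3) let $b=1_{(-\infty,x]}$, and let $k$ be the number of grid points not exceeding $x$. Then $\langle a,b\rangle=G_k$ and $m_k\ge\rho(x)/2$. Build a random path from node $0$ to node $N$ by choosing, at node $j$, a strand $e$ starting there with probability $q_e/m_j$. By induction, the path uses $e$ with probability $q_e$ and visits $k$ with probability $m_k$. If it visits $k$, the Cauchy–Schwarz inequality gives $G_k^2\le\sum_{e\text{ on the path}}h(e)s_e^2$. Taking expectations, $m_kG_k^2\le\mathcal E(a)$. If $\rho(x)>0$, Lemma A.5 applies with $M_b=\sqrt{2/\rho(x)}$ and proves (3). ∎

We record two consequences. Use (4) for $\bar Q$ with $g(I)=\operatorname{sgn}w(I)$ on the nondegenerate intervals containing $x$, and $g=0$ otherwise. Then $V(E_{\bar Q}g)\le2$. Next, under (5), use (4) with $g(\{y\})=1_J(y)/\pi(y)$, and $g=0$ on nondegenerate intervals. We obtain
$$\sup_x\int_{\{I\ni x\}}|w(I)|\,\bar Q(dI)\le C\varepsilon,\qquad\sup_{\text{intervals }J\subset U}|w(J)|\le C\varepsilon/\delta.\tag{16}$$

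### A.4 Local convergence

We prove Theorem 3.2. Constants now depend on $\delta$ and $\tau$, so we may assume that $n$ is large. We use the finer grid $D=\lceil1/\kappa\rceil$ and take $c_j=a_j$ for $0<j<N$. By linearity,
$$(P_n-P)\varphi_{a,c}=\sum_ja_j\,\mu(\{z_j\})$$
for a signed measure $\mu$ on the grid.

*Step 1: the stochastic term.* We claim that
$$|\mu(J')|\le C\sqrt{\kappa H_D(J')}\qquad\text{for all intervals }J'.\tag{17}$$
It suffices to take $J'=[z,z']$ with endpoints on the grid. Put $p'=H_D(J')\ge\kappa/2$, and let $\varphi$ correspond to $a=1_{J'}$. It equals one on $\{I\subset J'\}$ and is constant on the observations in the gap following $z'$. By (13) and (15), these two families contribute $O(\sqrt{\kappa p'})$.

Next let $I$ contain $z$ and a point to its left. Put $\alpha=H_D(I\cap(-\infty,z))$ and $\alpha'=H_D(I\cap[z,\infty))\ge1/D$. Then
$$\varphi(I)=k(\alpha,\alpha')=\int_\alpha^\infty\!\!\int_{\alpha'}^\infty\partial_1\partial_2k(r,r')\,dr'\,dr,\qquad k(r,r'):=\frac{\min(r',p')}{r+r'}.$$
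The family of such $I$ with $\alpha\le r$ and $\alpha'\le r'$ is empty if $r'<1/D$. Otherwise it has the form $\mathcal R$ with $H(J_0)\le2(r+r')$. With $\sigma=r+r'$ we have
$$|\partial_1\partial_2k|\le1_{\{r'<p'\}}\sigma^{-2}+2\min(r',p')\sigma^{-3}.$$
By (15) and Fubini's theorem, these intervals contribute at most
$$C\sqrt\kappa\int_0^\infty\min(\sigma,p')\,\sigma^{-3/2}\,d\sigma=4C\sqrt{\kappa p'}.$$
The remaining intervals with $\varphi\ne0$ lie in $[z,\infty)$ and contain $z'$ and a point to its right. The reflected argument applies to them, which proves (17).

*Step 2: the local equation.* Let $J\subset[A',B']$ and $p=H_D(J)$. If $p=0$, then $|w(J)|\le2\kappa$ by (13). So assume $p>0$.

Let $\mathcal U=\{j:z_j\in U\}$. Replacing each strand $e$ by $e\cap\mathcal U$ gives a system on $\mathcal U$ to which Lemma A.3 applies with $\eta=\delta/2$. Let $a$ solve its equation with right side $1_J$, and extend $a$ by zero. By (8) and (9),
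$$V(a)\le C,\qquad\|a\|_1\le Cp.$$
Insert $\sqrt{\kappa p'}\le p'\sqrt{\kappa/p}+\sqrt{\kappa p}$ in (17). Lemma A.1 then yields
$$|(P_n-P)\varphi_{a,c}|\le C\sqrt{\kappa p}.\tag{18}$$

*Step 3: intervals that leave $U$.* Let $\mathcal S$ be the family of intervals whose trace $e=e(I)$ meets both $\mathcal U$ and its complement. Each contains $A$ or $B$, so $\bar Q(\mathcal S)\le2$. For these intervals
$$|s_e|\le|s_{e\cap\mathcal U}|\le Cp.\tag{19}$$
If $h(e\cap\mathcal U)\ge\tau/8$, this follows from $\|a\|_1\le Cp$. Otherwise note that $e\cap\mathcal U$ contains an end of $\mathcal U$, and that $(A,A')$ and $(B',B)$ both have $H_D$-mass at least $\tau/4$. So, in the notation of (9), all nodes along $e\cap\mathcal U$ are at distance at least $\tau/8$ from $x_k$. Summing the increments of $a$ from that end of $\mathcal U$ gives $|a_j|\le Cp$ on $e\cap\mathcal U$.

We also have $W(a,c)\le C$. Strands contained in $\mathcal U$ are controlled by (8). Strands from $\mathcal S$, and those starting or ending at the two end nodes of $\mathcal U$, have bounded total weight, and $a$ is bounded. All other terms vanish.

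Now put
$$b(x)=1_J(x)+\int_{\mathcal S}\big(s_e1_I(x)-s_{e\cap\mathcal U}1_{I\cap U}(x)\big)\,\bar Q(dI).$$
Then $b(z_j)=(Ta)_j$ for every $j$, and $V(b)\le C$. By (16) and (19), $|\int b\,dw-w(J)|\le C\varepsilon p$. Lemma A.4 and (18) give
$$|w(J)|\le C(\sqrt{\kappa p}+\kappa+\varepsilon p).$$
Finally, $p\le F(J)+|w(J)|/2+\kappa$. For large $n$ the terms containing $|w(J)|$ can be absorbed on the left, which proves (6). ∎

### A.5 Convergence of the kernel estimator

We prove Theorem 3.3. Apply Theorem 3.2 on a fixed compact subinterval of $U$ that contains $[A',B']$ in its interior. There $1-F$ is bounded away from zero, and $|F_n-F|\le C\varepsilon$ by (3). For the cumulative hazard rate $\Lambda$, Lemma A.1 gives
$$|\Lambda_n(J)-\Lambda(J)|\le C\varepsilon F_n(J)+C\sup_{\text{intervals }J'\subset J}|w(J')|.$$
Let $\tilde\psi$ be $1$, $f$ or $f/(1-F)$, according to the smoothing process. For $x\in[A',B']$ put $r=p_n/\tilde\psi(x)$. Uniformly in $x$ and in intervals $J\subset[x-3r,x+3r]$, of length $|J|$, we obtain
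$$\Psi_n(J)=\psi(x)|J|+O(p_n\zeta_n),\qquad\tilde\Psi_n(J)=\tilde\psi(x)|J|+O(p_n\zeta_n).\tag{20}$$

If $|t-x|>2r$, the window of half-width $|t-x|$ around $t$ contains an open interval of length $2r$ adjacent to $x$. For small $\zeta_n$ its $\tilde\Psi_n$-mass exceeds $p_n$. Hence $R_n(t)\le2|t-x|$, and the integrand in (2) vanishes.

If $|t-x|\le2r$, (20) gives $R_n(t)=r(1+O(\zeta_n))$. As $K$ is Lipschitz, the integrand equals $r^{-1}K((x-t)/r)+O(\zeta_n/p_n)$. The remainder integrates to $O(\zeta_n)$. The main term has variation $O(1/p_n)$, so by (20) and Lemma A.1 it integrates to $\psi(x)+O(\zeta_n)$.

For the last assertion, shrink $U$ so that $f$ is uniformly continuous, and use the Borel–Cantelli lemma. ∎

### A.6 The lower bound

We prove Theorem 3.4. All nondegenerate intervals below are of the form $(u,v]$. The probability of observing such an interval is its $Q$-weight times its $F$-mass. We first show how to hide, from any $k$ observations, everything about a pair of adjacent cells except its total probability.

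**Lemma A.6** *For each $k\ge1$ there is $\theta_0>0$ with the following property. Take two adjacent cells of equal length $\ell_0$, a number $t>0$, and numbers $(f_1,f_2,c_1,c_2)$ within relative distance $\theta_0$ of $(\ell_0,\ell_0,t,2t)$. One can choose at random a density on the two cells, together with weights on a fixed finite family of subintervals of their union, so that:*

1. *the density has values in $[1/2,2]$ and gives the cells the masses $f_1$ and $f_2$;*
2. *the intervals containing any point of the first cell have total weight $c_1$, and those containing any point of the second have total weight $c_2$;*
3. *the joint moments up to order $k$ of the observation probabilities of these intervals depend on $(f_1,f_2,c_1,c_2)$ only through $p=c_1f_1+c_2f_2$.*

*Proof.* By reflection, assume that the first cell is on the left. Put $\nu=k+1$ and
$$y=\frac{c_1(f_1+f_2)}p,\qquad s=\frac{f_2}{f_1+f_2},\qquad Y_j=y-\frac j{2\nu}.$$
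Then $(y,s)$ is close to $(2/3,1/2)$. Consider the surface
$$\Sigma(y,s)=\Big\{d\in\big(0,\tfrac1{2\nu}\big)^\nu:\ \prod_{j=1}^\nu(1-d_j/Y_{j-1})=s\Big\}.$$
For $d\in\Sigma(y,s)$ define
$$S_0=f_1+f_2,\qquad S_j=S_{j-1}(1-d_j/Y_{j-1}),\qquad g_j=pY_j/S_j.$$
Then $S_\nu=f_2$ and $c_1=g_0>\dots>g_\nu>0$. Split the first cell into $\nu$ subcells, and spread the mass $S_{j-1}-S_j$ uniformly on subcell $j$ and the mass $f_2$ uniformly on the second cell. Assign weights as in Table I, adding them where intervals coincide.

Table I: Censoring inside a pair of cells, $1\le j\le\nu$

| Interval | Weight | Observation probability |
|---|---|---|
| subcell $j$ | $g_{j-1}$ | $p\,d_j$ |
| the part of the pair to the right of subcell $j$ | $g_{j-1}-g_j$ | $p\,(1/(2\nu)-d_j)$ |
| the second cell | $c_2-c_1+g_\nu$ | $p/2$ |

Property 2 holds by telescoping. For property 3 we need laws on $\Sigma(y,s)$ whose moments up to order $k$ do not depend on $(y,s)$.

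For $y=2/3$, the product runs from $1$ to $1/4$ along the diagonal of the cube. So there is a point $d^*\in\Sigma(2/3,1/2)$. No nonzero polynomial of degree at most $k$ vanishes on a neighborhood of $d^*$ in this surface. To see this, use the coordinates $u_j=1-d_j/Y_{j-1}$ and substitute $u_\nu=s/(u_1\cdots u_{\nu-1})$. Distinct monomials of degree less than $\nu$ become nonzero multiples of distinct Laurent monomials, and these are linearly independent on every open set.

Hence we can choose points of the surface, arbitrarily near $d^*$, at which the monomials of degree at most $k$ have an invertible square evaluation matrix. Give these points equal probabilities. For $(y,s)$ near $(2/3,1/2)$, move their last coordinates continuously so that they lie on $\Sigma(y,s)$, and solve for the weights that reproduce the same moments. These weights sum to one and are positive by continuity.

Finally, fix the lengths of the subcells proportional to their masses at $(y,s,d)=(2/3,1/2,d^*)$. Property 1 holds if the points are near enough to $d^*$ and $\theta_0$ is small. ∎

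*Step 1: a reference model.* Constants $C$ now depend only on $\delta$. Let $L$ be a large even integer, and put $t=1/(L^2+1)$ and $\ell=1/(3L^3)$. Choose $\alpha_0,\dots,\alpha_{L^2}$ with
$$\alpha_0=\alpha_{L^2}=0,\qquad\sum_i\alpha_i=0,\qquad|\alpha_i-\alpha_{i-1}|\le C/L^2,$$
and such that $\pi_0:=t\,\#\{i:\alpha_i=1\}\ge(1+\delta)/2$. A wide trapezoid followed by a negative tent of suitable depth will do. Note that $|\alpha_i|\le C$.

Divide $(1/3,2/3]$ into $L$ *rounds*, each consisting of $L^2$ *units* of length $\ell$. Label the units of round $r$ by $(i,r)$, with $i=1,\dots,L^2$ running from left to right for odd $r$ and from right to left for even $r$. Divide each unit into four equal cells, and call the union of the middle two its *break*. Removing from $(0,1]$ the $L$ breaks with first label $i$ leaves intervals $e_{i,0},\dots,e_{i,L}$, listed from left to right. Reflection about $1/2$ shows that $|e_{i,r}|=|e_{i,L-r}|$.

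Give weight $t$ to every $e_{i,r}$ and to $(0,1/3]$ and $(2/3,1]$. Give each cell the weight $c=2t$ if it lies in a break, and $c=t$ otherwise. Every point of $(0,1]$ is now covered by total weight one. For each $i$ with $\alpha_i=1$, move the weight of $e_{i,0}$ to $e_{i,0}\setminus(0,1/4]$. Lifetimes in $(0,1/4]$ are then observed exactly with probability $\pi_0$. The symbol $e_{i,0}$ continues to denote the unshortened interval.

*Step 2: a perturbation.* Put
$$\sigma_r=\frac{L-2r}{L^2}\quad(0\le r\le L),\qquad Z(x)=\sum_{i,r}\alpha_i\sigma_r1_{e_{i,r}}(x).$$
The function $Z$ is constant on cells. Since $\sum_i\alpha_i=0$ and $\sigma_{r-1}-\sigma_r=2/L^2$, it vanishes outside $(1/3,2/3]$ and satisfies $|Z|\le C$.

We construct a continuous function $W$ on $[0,1]$, linear on each cell and on each of $(0,1/4]$, $(1/4,1/3]$ and $(2/3,1]$, with these properties:

(a) $W$ vanishes at $0$, $1/3$, $2/3$ and $1$, and $W(1/4)=\sigma_0/4$;

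(b) the increment of $W$ over $e_{i,r}$ is $\alpha_i\sigma_r|e_{i,r}|$;

(c) $cW'+tZ$ integrates to zero over each half of each unit;

(d) $|W'|\le C$.

Prescribe the values in (a). Let
$$y_{i,r}=\alpha_i\sum_{r'<r}\sigma_{r'}|e_{i,r'}|,\qquad y_{0,r}=0,\qquad v_{i,r}=y_{i,r}-y_{i-1,r}.$$
Since $\sigma_{L-r}=-\sigma_r$, we have $y_{i,L+1-r}=y_{i,r}$, and in particular $y_{i,L+1}=0$. The lengths of $e_{i,r}$ and $e_{i-1,r}$ differ by at most $2\ell$, and $|\sigma_r|\le1/L$. Therefore $v_{i,0}=0$ and
$$\sum_{r=0}^L|v_{i,r+1}-v_{i,r}|\le\frac CL\Big(\frac1{L^2}+L\ell\Big)\le C\ell.\tag{21}$$
Set $W=0$ at the ends of the rounds, and $W=y_{i,r}$ at the point between units $(i,r)$ and $(i+1,r)$. As $y_{0,r}=y_{L^2,r}=0$, the increment of $W$ over unit $(i,r)$ is $(-1)^{r-1}v_{i,r}$.

For $i'\ne i$, unit $(i,r)$ lies in $e_{i',r}$ or in $e_{i',r-1}$, according as unit $(i',r)$ precedes or follows it. Its first cell lies in $e_{i,r-1}$ and its last cell in $e_{i,r}$. So the integral of $Z$ over the unit is
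$$Z_{i,r}=\ell\Big[\frac{(-1)^{r-1}}{L^2}\Big(\sum_{i'>i}\alpha_{i'}-\sum_{i'<i}\alpha_{i'}\Big)-\frac{\alpha_i(\sigma_{r-1}+\sigma_r)}4\Big].$$
Put $\xi_{i,r}=-(-1)^{r-1}v_{i,r}-Z_{i,r}$. The alternating signs, (21) and $\sum_r|\sigma_r|\le C$ show that all partial sums of $\xi_{i,r}$ over $r$ are $O(\ell)$. The full sum over $1\le r\le L$ is zero, because $L$ is even, $v_{i,L+1-r}=v_{i,r}$ and $\sigma_{L-r}=-\sigma_r$.

At the left and right ends of break $(i,r)$, give $W$ the values
$$y_{i,r}+\sum_{1\le r'<r}\xi_{i,r'}\qquad\text{and}\qquad y_{i,r}+\sum_{1\le r'\le r}\xi_{i,r'}.$$
Then (b) holds. The integral of $cW'+tZ$ over the whole unit is $t\big((-1)^{r-1}v_{i,r}+\xi_{i,r}+Z_{i,r}\big)=0$. Choose the value at the midpoint of the unit so that the integral over its left half vanishes. This gives (c). The other four values of $W$ at the cell ends of the unit differ by $O(\ell)$, and $|Z|\le C$. So the midpoint value is within $O(\ell)$ of them, which gives (d).

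*Step 3: two models.* Fix $k$ and a small $\theta>0$, depending only on $k$ and $\delta$. Define two models, indexed by $\pm$, with densities $1\pm\theta W'$. Change the weight of $e_{i,r}$, or of its shortened version, to $t(1\mp\theta\alpha_i\sigma_r)$. Change the weight of each cell to $c\pm\theta tZ$, and leave the other two weights unchanged.

All weights are positive, and every point of $(1/4,1]$ is still covered by total weight one. On $(0,1/4]$ the density is $1\pm\theta/L$, and the probability of exact observation is $\pi_0(1\mp\theta/L)\ge\delta$.

By (a) and (b), each $e_{i,r}$, shortened or not, is observed with probability $t(1-\theta^2\alpha_i^2\sigma_r^2)$ times its length, in both models. The probabilities of $(0,1/3]$ and $(2/3,1]$ agree as well, and so do the subdensities of the exact observations. The two cells of a half-unit have total observation probability $\int(1\pm\theta W')(c\pm\theta tZ)$, which by (c) does not depend on the sign. This probability is at most $Ct\ell\le CL^{-5}$.

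*Step 4: conclusion.* In each model apply Lemma A.6 independently to the $2L^3$ half-units, taking the cell in the break as the second cell. The lemma applies for small $\theta$, by (d) and $|Z|\le C$. The masses of the cells and the total weights covering each point are preserved. We obtain two priors on pairs $(F,Q)$.

Both priors are carried by $\mathcal C$. Indeed, regard exact observation on $(0,1/4]$ as one further interval. The random path of A.3 then produces a partition, independent of $X$, that uses each interval with probability equal to its weight.

Under both priors, the counts in the half-units and all observations outside them have the same joint law, which does not depend on the random choices. Given these, the contents of different half-units are independent. By property 3 of Lemma A.6, a half-unit with at most $k$ observations has the same mixture law under both priors. So the total variation distance between the two mixture laws of the sample is at most the probability that some half-unit receives more than $k$ observations. This is at most
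$$2L^3(CnL^{-5})^{k+1}.$$
Take $L$ of order $n^{1/5+\gamma/2}$, and fix $k$ so large that this bound tends to zero.

Under each prior $\vartheta(F)$ is constant, and the two values differ by at least a constant multiple of $1/L$. For large $n$ this exceeds $2n^{-1/5-\gamma}$. No estimate can then be within $n^{-1/5-\gamma}$ of both values, so the two average error probabilities sum to at least $1-o(1)$. This proves Theorem 3.4. ∎
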